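\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathsf N}
\newcommand{\St}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sJ}{\mathsf J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
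\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\tmu}{\widetilde\mu}

\begin{document}
\title{Dimension-free rates and second-order theory for variance ratio inference on common trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the accuracy of the Brownian limit for the VR($d_L$,1) eigenvalues of Nielsen, Seo, and Seong, which are used to count stochastic trends in a Hilbert space. The series is a linear I(1) process whose iid innovations have four moments. The numbers of trends and of retained principal components are fixed, and these components are nondegenerate. Without kernel smoothing, the joint distribution function of the eigenvalues is within $C/T$ of its limit, where $C$ does not depend on the dimension of the space. Neither an eigengap nor a Cram\'er condition is needed. With bandwidths $h$ of order $T^b$, $b<1/2$, and kernel weights that sum to one, the bound is $Ch/T$. Under an eigengap we find the leading error term. For nonnegative kernels our rates cannot be improved, and the rate $1/T$ can fail without a fourth moment. For demeaned or detrended data, under the eigengap and without smoothing, we give a feasible test whose size error is $o(1/T)$.

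\medskip\noindent\textbf{JEL codes}: C12, C32.

\medskip\noindent\textbf{Keywords}: Berry--Esseen bound, common trends, Edgeworth expansion, functional data, variance ratio.
\end{abstract}

\section{Introduction}

We consider the error made when Brownian critical values are used to test for the number $d$ of stochastic trends in a functional time series. \citet{NSS}, henceforth NSS, project the series on $K\ge d$ sample principal components. They then compare the variance of the projected series with that of its $(d_L-1)$-fold partial sums. Their main result (Theorem~3.1) is that $d$ of the resulting generalized eigenvalues converge in distribution to a pivotal limit, while the other $K-d$ diverge. The limit is the same in every dimension.

Weak convergence leaves several questions open. It does not say whether the approximation deteriorates as the dimension increases, or what is lost by retaining extra components or using a kernel. Nor does it suggest how to correct the size of the test.

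We answer these questions in four steps, with $d$ and $K$ fixed. First, we bound the distance between the joint distribution function and its limit by $C\rho_T$. Here $\rho_T=1/T$ without smoothing, and in general $\rho_T$ is the relevant bandwidth divided by $T$. The constant is free of the dimension. The moment and summability conditions on the innovations and the filter are those of NSS, and we do not need the eigengap that they impose on the principal components. Second, with the eigengap, we identify the term of order $\rho_T$. This shows in which direction extra components and bandwidths move the size. Third, we show that the rate is exact for nonnegative kernels and that four moments cannot be replaced by fewer. Fourth, with the eigengap, a fitted intercept, and no smoothing, we construct a test with size error $o(1/T)$.

\subsection*{Comparisons with existing work}

First, variance ratio limit theory was developed by \citet{Breitung} for vectors and by \citet{CKP}, \citet{NSSet}, and NSS for functions. Related procedures appear in \citet{SeoShang}, \citet{FP}, and \citet{FGP}. The distributional approximations in this literature are of first order. We know of no earlier rate for the law of the VR eigenvalues, even in finite dimension. NSS allow any consistent projection; our results concern the principal component projection that they recommend (their Theorem~3.4).

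Second, higher-order theory exists for finite-dimensional autoregressions. \citet{Phillips} expands the least squares estimator, \citet{Johansen} corrects the mean of the trace statistic, and \citet{Park} obtains size error $o(T^{-1/2})$ for bootstrap Dickey--Fuller tests. Here there is no parametric model, and the statistic involves a projection estimated in a possibly infinite-dimensional space.

Third, \citet{BG} obtain the rate $1/T$ under four moments for a quadratic form in a sum of iid vectors, and \citet{G85,G89} develops expansions in functional limit theorems. Our statistics are nonlinear in several quadratic forms, and they contain a data-dependent perturbation of the same order as the error we seek.

Fourth, we borrow several techniques. Truncation at $\sqrt T$ is classical \citep{BR}, and our expansion for smooth functions follows the replacement approach of Lindeberg and \citet{G85}. Super kernels are combined with Malliavin calculus as in \citet{BCP}. Avoiding Cram\'er's condition through Bernoulli variables with unequal weights goes back to \citet{ABZ}; we generate such variables by exchanging innovations at a distance chosen for each frequency. The size correction uses the extrapolation idea of \citet{BY} and \citet{BP}.

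Section~\ref{s2} describes the model and Section~\ref{s3} states the bound and the expansion. Section~\ref{s4} treats size correction and sequential testing, and Section~\ref{s5} concludes. All proofs are in the appendices.

\section{I(1) time series in Hilbert space}\label{s2}

Let $\HH$ be a real separable Hilbert space. A prime denotes the adjoint, so $yz'$ is the operator $\langle z,\cdot\rangle y$. Suppose that $\Delta X_t=\sum_{j\ge0}\Phi_j\epsilon_{t-j}$, where $\epsilon_t$ has variance $C_\epsilon$. As in \citet{PS},
\[
X_t=\Phi(1)\sum_{s=1}^t\epsilon_s+\nu_t+X_0-\nu_0,\qquad
\nu_t=\sum_{j\ge0}\tilde\Phi_j\epsilon_{t-j},\qquad \tilde\Phi_j=-\sum_{i>j}\Phi_i,
\]
where $\Phi(1)=\sum_j\Phi_j$. Put $\tilde\Phi(1)=\sum_j\tilde\Phi_j$ and $\Lambda=\Phi(1)C_\epsilon\Phi(1)'$. The stationary and nonstationary subspaces are $\HH_\St=\ker\Lambda$ and $\HH_\NN=\HH_\St^\perp$, with projections $P_\St$ and $P_\NN$.

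The observations may include a polynomial trend of degree less than $q$, which is removed by least squares. Thus $q=0,1,2$ correspond to raw, demeaned, and detrended data. We fix a constant $C_0$.

\begin{assumption}\label{a1}
(i) The $\epsilon_t$ are iid with mean zero, $\E\|\epsilon_t\|^4\le C_0$, and $\sum_j(1+j^2)\|\Phi_j\|\le C_0$.
(ii) $\Lambda$ has finite rank $d\ge1$, and its nonzero eigenvalues are at least $1/C_0$.
(iii) If $q=0$, then $X_0-\nu_0$ lies in $\HH_\NN$, is independent of $\{\epsilon_t\}_{t\ge1}$, and satisfies $\E\|X_0-\nu_0\|^4\le C_0$.
\end{assumption}

Part~(iii) is not in NSS, but a rate requires some control of the initial value. If $q\ge1$, the initial value is removed with the intercept, and we may take $X_0=\nu_0$.

Identify $\HH_\NN$ with $\mathbb R^d$ and define
\[
\xi_0=\Lambda^{-1/2}(X_0-\nu_0),\quad \xi_t=\Lambda^{-1/2}\Phi(1)\epsilon_t\ \ (t\ge1),\quad
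e_t=\Lambda^{-1/2}P_\NN\nu_t,\quad z_t=P_\St\nu_t .
\]
Then $\E\xi_1\xi_1'=I$ and
\[
X_t=\Lambda^{1/2}x_t+z_t,\qquad x_t=\sum_{s=0}^t\xi_s+e_t .
\]
No exogeneity between $x_t$ and $z_t$ is assumed.

\section{Accuracy of the variance ratio limit}\label{s3}

Fix $d_L\ge2$ and put $r=d_L-1$. The indices $m=L,R,P$ refer to the left operator, the right operator, and the projection.

\begin{assumption}\label{a2}
The kernel $k_m$ is even, twice continuously differentiable on $[-1,1]$, and zero outside $(-1,1)$, with $|k_m|\le1=k_m(0)$ and $c_m=\int k_m>0$. The bandwidth $h_m$ is the integer nearest to $a_mT^{b_m}$, where $a_m\ge0$ and $0<b_m<1/2$. Also, $a_P>0$ if and only if $a_R>0$.
\end{assumption}

Let $\bar h_m=\sum_jk_m(j/h_m)$, and let $\sK_m$ be the $T\times T$ matrix with entries $k_m((s-t)/h_m)/\bar h_m$. If $h_m=0$, put $\bar h_m=1$ and $\sK_m=I$. Let $\sM$ be the matrix that gives residuals from the polynomial trend, and let $(\sJ y)_t=T^{-1}\sum_{s\le t}y_s$. Define
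\[
\sA=\sM\sK_R\sM,\qquad \sB=\sM(\sJ')^r\sK_L\sJ^r\sM,\qquad \sP=\sM\sK_P\sM,\qquad
[y,z]_{\mathsf G}=\sum_{s,t=1}^T\mathsf G_{st}y_sz_t' .
\]
Let $\widehat P_K$ be the projection on the $K$ leading eigenvectors of $[X,X]_\sP$, with ties broken in any measurable way.

For symmetric matrices $A$ and $B$ with $A>0$, let $\lambda_j(A,B)$ be the reciprocal of the $j$th largest eigenvalue of $A^{-1}B$, or $\infty$ if that eigenvalue is not positive. If $A$ is not positive definite, put $\lambda_j=0$. Each $\lambda_j$ is nondecreasing in $A$ and nonincreasing in $B$. The normalized VR($d_L$,1) eigenvalues are
\[
\tmu_j=\lambda_j\big(\widehat P_K[X,X]_\sA\widehat P_K,\ \widehat P_K[X,X]_\sB\widehat P_K\big),\qquad j=1,\dots,K,
\]
where both operators act on $\ran\widehat P_K$. We write $\tmu=(\tmu_1,\dots,\tmu_d)$ and $\lambda=(\lambda_1,\dots,\lambda_d)$.

Let $\Lambda_\St$ be the variance of $z_t$ if $a_R=0$ and its long-run variance if $a_R>0$. Denote its eigenvalues by $\tau_1\ge\tau_2\ge\cdots$, padded with zeros, and its eigenvectors by $\phi_j$.

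\begin{assumption}\label{a3}
$K\ge d$ is fixed, and if $K>d$ then $\tau_{K-d}\ge1/C_0$.
\end{assumption}

\subsection{A dimension-free bound}

On $L^2[0,1]$, let $\cM$ be the projection off the polynomials of degree less than $q$. Let $\cJ w(u)=\int_0^uw$ and $\cB=\cM(\cJ')^r\cJ^r\cM$. For an $\mathbb R^d$-valued path $w$, put
\[
\cQ(w)=\Big(\int_0^1(\cM w)w',\ \int_0^1(\cB w)w'\Big).
\]
This belongs to the Euclidean space $\mathbb S$ of pairs of symmetric $d\times d$ matrices. For a standard Brownian motion $W$ in $\mathbb R^d$, write $W_1=\cM W$, $W_{d_L}=\cJ^rW_1$, and
\[
Q=(A,B)=\cQ(W)=\Big(\int W_1W_1',\ \int W_{d_L}W_{d_L}'\Big).
\]
NSS prove that $\tmu\to\lambda(Q)$ in distribution. Our rate is
\[
\rho_T=\frac{\max\{h_L^*,\bar h_R\}}{T},\qquad
h_L^*=\begin{cases}\bar h_L&\text{if }q<r,\\ 1&\text{if }q\ge r.\end{cases}
\]
Let $\mathcal U$ be the class of Borel subsets of $[0,\infty]^d$ whose indicators are nondecreasing in each coordinate. It contains the rejection regions of the trace and maximum eigenvalue tests, and the complements of all lower orthants.

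\begin{theorem}\label{t1}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. There is a constant $C$, depending only on $C_0,d,K,d_L,q$ and $(k_m,a_m,b_m)$, such that for $T\ge C$,
\begin{equation}\label{main}
\sup_{D\in\mathcal U}\big|\PP(\tmu\in D)-\PP(\lambda(Q)\in D)\big|\le C\rho_T .
\end{equation}
If $K>d$, then $\PP(\tmu_{d+1}<T^{1-\beta}/\bar h_R)=o(1/T)$ for every $\beta>0$.
\end{theorem}

\begin{remark}
The constant does not involve $\HH$, so \eqref{main} also covers sequences of models whose dimension grows at any rate, provided $C_0$ stays fixed. The innovations may be discrete, and the $\tau_j$ may be tied.
\end{remark}

\begin{remark}
NSS normalize by $c_mh_m$ rather than $\bar h_m$ when $h_m>0$. The ratio of the two is $1+O(h_m^{-2})$ by the trapezoidal rule, and $Q$ has a Schwartz density (Lemma~\ref{lnd}). With their normalization, \eqref{main} therefore holds after adding $Ch_m^{-2}$ for each positive $h_L$ or $h_R$. For their preferred test, which has zero bandwidths, the normalizations coincide.
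\end{remark}

\subsection{The second-order term}

\begin{assumption}\label{a4}
If $K>d$, then $\tau_{K-d}>\tau_{K-d+1}$.
\end{assumption}

Put $\pi_L=\lim h_L^*/(T\rho_T)$, $\pi_R=\lim\bar h_R/(T\rho_T)$, and $\pi_0=\lim1/(T\rho_T)\in\{0,1\}$. Let $\mathbb W$ be a Brownian motion in $\HH$ with variance $C_\epsilon$, and take
\[
W=\Lambda^{-1/2}\Phi(1)\mathbb W,\qquad
U_\NN=\tfrac12W+\Lambda^{-1/2}P_\NN\tilde\Phi(1)\mathbb W,\qquad
U_\St=P_\St\tilde\Phi(1)\mathbb W .
\]
Stochastic integrals of $W$ are It\^o integrals. Those of the differentiable paths $W_1-W$ and $\cB W$ are defined pathwise. The error has three sources.

The first is the $K-d$ extra components. Let $\Upsilon=\sum_{j\le K-d}\tau_j^{-1}\phi_j\phi_j'$ and
\[
V=\int W_1\,dU_\St'-AB^{-1}\int(\cB W)\,dU_\St'+\Sigma_{xz}.
\]
Here $\Sigma_{xz}=\sum_{j\ge0}\E[\Delta x_{t-j}z_t']$ if $a_R=0$, and $\Sigma_{xz}=\frac12\sum_{j\in\mathbb Z}\E[\Delta x_{t-j}z_t']$ otherwise.

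The second comprises discretization, short-run dynamics, and kernel end effects. Write $\sym G=G+G'$ and $\Sigma_{xx}=\frac12I+\E e_1e_1'+\sym\sum_{t\ge1}\E\xi_1e_t'$. If $\pi_0=1$, let
\[
R_0=\Big(\sym\int W_1\,dU_\NN'+\Sigma_{xx},\ \ \sym\int(\cB W)\,dU_\NN'+\frac r2W_{d_L}(1)W_{d_L}(1)'\Big).
\]
If $\pi_0=0$, let $\gamma_m=\pi_mc_m^{-2}\int_0^1uk_m(u)\,du$ and
\[
R_0=-\Big(\gamma_R\{I+W_1(0)W_1(0)'+W_1(1)W_1(1)'\},\ \ \gamma_LW_{d_L}(1)W_{d_L}(1)'\Big).
\]
In both cases put $R=R_0-\pi_R(V\Upsilon V',0)$.

The third comprises skewness, kurtosis, and the initial value. Let $\chi_u=1_{[u,1]}$, and let $\partial_{u,y}$ differentiate a functional of a path in the direction $y\chi_u$. With expectations taken over the direction only, define $\cS_u=\frac16\E\partial^3_{u,\xi_1}$, $\cS=\int_0^1\cS_u\,du$, and
\[
\cL=\tfrac12\cS^2+\tfrac1{24}\int_0^1\big(\E\partial^4_{u,\xi_1}-\E\partial^4_{u,W(1)}\big)\,du+\cS\,\partial_{0,\E\xi_0}+\tfrac12\E\partial^2_{0,\xi_0}.
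\]

\begin{theorem}\label{t2}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold. There is an integrable random variable $H$ such that, for all $f\in C_b^\infty(\mathbb S)$,
\begin{equation}\label{Hdef}
\E[f(Q)H]=\E\langle\nabla f(Q),R\rangle+\pi_0\,\E[\cL(f\circ\cQ)(W)].
\end{equation}
Uniformly in $D\in\mathcal U$,
\[
\PP(\tmu\in D)=\PP(\lambda(Q)\in D)+\rho_T\,\E\big[H1_{\{\lambda(Q)\in D\}}\big]+o(\rho_T).
\]
\end{theorem}

Equation~\eqref{Hdef} determines $\E[H\mid Q]$ and hence the coefficient of $\rho_T$. Note that $z_t$ enters this coefficient only through its $K-d$ leading components.

\subsection{Direction of the error and sharpness}

Let $\cF$ be the sum or the maximum of $d$ coordinates. The law of $\cF(\lambda(Q))$ is continuous, because $Q$ has a density and $\cF\circ\lambda$ is homogeneous of degree one in $A$. Let $c_\alpha$ be its $1-\alpha$ quantile. Theorem~\ref{t2} gives, uniformly in $\alpha\in(0,1)$,
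\begin{equation}\label{size}
\PP(\cF(\tmu)>c_\alpha)=\alpha+\rho_T\psi(\alpha)+o(\rho_T),\qquad
\psi(\alpha)=\E\big[H1_{\{\cF(\lambda(Q))>c_\alpha\}}\big],
\end{equation}
and $\psi$ is continuous.

\begin{theorem}\label{t3}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold for each $K$ considered, and that $k_L,k_R\ge0$.
\begin{enumerate}
\item[(i)] For every $\alpha$, $\psi(\alpha)$ is nonincreasing in $K$. Moreover, $\psi\le0$ if $\pi_L=0$, and $\psi\ge0$ if $\pi_R=0$.
\item[(ii)] If $\pi_L\pi_R=0$, then $\psi\not\equiv0$ for the trace test, so the left side of \eqref{main} has exact order $\rho_T$.
\item[(iii)] Let $x_t$ be a Gaussian random walk and $z_t$ an independent Gaussian white noise with $\tau_1>\tau_2>\cdots>0$. For any bandwidths, the conclusion of (ii) holds for all $K\ge d$ with at most one exception.
\end{enumerate}
\end{theorem}

Thus, to second order, extra components and a dominant right bandwidth can only lower the rejection probability. A dominant left bandwidth can only raise it. The next result concerns the moment condition.

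\begin{theorem}\label{t4}
Let $\HH=\mathbb R^d$ and $K=d$, and let all bandwidths be zero. There are symmetric iid innovations, with nonsingular variance and $\E\|\epsilon_t\|^p<\infty$ for every $p<4$, such that for $X_t=\sum_{s=1}^t\epsilon_s$,
\[
\limsup_{T\to\infty}\ T\sup_x\big|\PP(\tmu_d\le x)-\PP(\lambda_d(Q)\le x)\big|=\infty .
\]
\end{theorem}

\section{Size correction and determination of the dimension}\label{s4}

The function $\psi$ involves many nuisance parameters, but it can be estimated directly. Let $n\to\infty$ with $n\le T^\gamma$ for some $\gamma<1/3$, and divide the sample into $\lfloor T/n\rfloor$ consecutive blocks of length $n$. Carry out the level $\alpha$ test on each block, re-estimating the deterministic terms and the projection. If $\hat p$ is the fraction of blocks that reject, define
\[
\hat\alpha=\alpha-\frac nT(\hat p-\alpha).
\]

\begin{theorem}\label{t5}
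Suppose that Assumptions~\ref{a1}, \ref{a3}, and~\ref{a4} hold with $q\ge1$ and all bandwidths zero. Then $\PP(\cF(\tmu)>c_{\hat\alpha})=\alpha+o(1/T)$ for each $\alpha\in(0,1)$.
\end{theorem}

The top-down procedure of NSS tests $d=d_0$ for $d_0=d_{\max},d_{\max}-1,\dots,1$. Let $\hat d$ be the first value not rejected, or zero if all are rejected.

\begin{corollary}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold with $K\ge d_{\max}\ge d$. Then $\PP(\hat d>d)=o(1/T)$ and $\PP(\hat d=d)=1-\alpha-\rho_T\psi(\alpha)+o(\rho_T)$. Under the conditions of Theorem~\ref{t5}, using the corrected test at each step gives $\PP(\hat d=d)=1-\alpha+o(1/T)$.
\end{corollary}

Indeed, every statistic with $d_0>d$ is at least $\tmu_{d+1}$, and $|\hat\alpha-\alpha|\le n/T$. The corollary therefore follows from Theorem~\ref{t1}, \eqref{size}, and Theorem~\ref{t5}.

\section{Conclusion}\label{s5}

Under Assumptions~\ref{a1}--\ref{a3}, the dimension invariance of the VR($d_L$,1) limit extends to a bound on its error. Under an eigengap the leading error is explicit, and with zero bandwidths and a fitted intercept it can be removed. We have not treated growing $d$ or $K$, the VR($d_L$,0) tests, or the inverse tests of NSS. The correction is justified asymptotically, and we have not examined its performance in small samples.

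\appendix
\section{Notation and auxiliary results}

Constants, including those in $O(\cdot)$, depend only on the quantities listed in Theorem~\ref{t1} and on fixed auxiliary numbers such as $p,N,\delta$. The exception is that they may depend on the eigengap where Assumption~\ref{a4} is invoked. Limits and $o(\cdot)$ refer to a fixed model. Each term written $o(x_T)$ in the proof of \eqref{main} is also $O(x_T)$ with such a constant.

The presample innovations are controlled by
\[
\Xi_T=\sum_{t=1}^T\sum_{j\ge t}\|\tilde\Phi_j\|\,\|\epsilon_{t-j}\|,
\]
and $\E\Xi_T^4=O(1)$ because $\sum_jj\|\tilde\Phi_j\|=O(1)$. Let $\PP_T$ and $\E_T$ be conditional on the event
\[
|\xi_0|+\Xi_T\le T^{1/3},\qquad \max_{1\le t\le T}\|\epsilon_t\|\le T^{1/2},
\]
which has probability $1-o(1/T)$. Under $\PP_T$, the variables $\epsilon_1,\dots,\epsilon_T$ are iid and independent of $\xi_0$. Their moments of order $k\le4$ change by $o(T^{k/2-2})$, in trace norm when $k=2$. For $k>4$ we have $\E_T\|\epsilon_t\|^k=o(T^{k/2-2})$. The first two moments of $\xi_0$ change by $O(T^{-1})$ and $O(T^{-2/3})$.

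Let $\|\cdot\|_p$ be the $L^p(\PP_T)$ norm. An event holds \emph{with overwhelming probability} (w.o.p.) if its $\PP_T$-probability is $1-O(T^{-N})$ for every $N$. As is customary in random matrix theory, $U\prec x_T$ or $U=O_\prec(x_T)$ means that $\|U\|\le T^ax_T$ w.o.p.\ for every $a>0$.

Put $\bar t=(t-\frac12)/T$ for $t\ge1$, $\bar0=0$, and $I_t=((t-1)/T,t/T]$. Define
\[
\omega_T=T^{-1/2}\sum_{t=0}^T\xi_t\chi_{\bar t},\qquad Q_T=(A_T,B_T)=\cQ(\omega_T).
\]
Since $0\le\cB\le\cM\le I$, we have $A_T\ge B_T$.

\subsection{Quadratic forms}

A \emph{regular form} is $Z=T^{-1}\sum_{s,t=1}^Tw_{st}(\epsilon_s\epsilon_t')$, where the $w_{st}$ are nonrandom linear maps of norm $O(1)$ from the Hilbert--Schmidt operators into a Hilbert space. With $\mathring\epsilon_t=\epsilon_t-\E_T\epsilon_t$, put
\[
\bar Z=T^{-1}\sum_tw_{tt}(C_\epsilon),\qquad Z^\circ=\bar Z+T^{-1}\sum_{s\ne t}w_{st}(\mathring\epsilon_s\mathring\epsilon_t').
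\]
Let $Z^G$ be $Z^\circ$ with each $\mathring\epsilon_t$ replaced by $T^{1/2}\int_{I_t}d\mathbb W$.

\begin{lemma}\label{lq}
Let $Z$ be a regular form and $p\ge2$.
\begin{enumerate}
\item[(i)] $\|Z\|_p+\|Z^\circ\|_p=O(1)$ and $\|Z-Z^\circ\|_2=O(T^{-1/2})$. For operators $L_t$ of norm $O(1)$, the largest partial sum of $T^{-1/2}\sum_tL_t\epsilon_t$ is $O(1)$ in $L^p$. The $O(1)$ bounds persist if some innovations are replaced by zero or by independent $N(0,C_\epsilon)$ variables.
\item[(ii)] If $\sum_{s,t}\|w_{st}\|^2=O(T^{1+b})$ with $0\le b<1/2$, then $\E_T\|Z-\bar Z\|^4=o(1/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E_T(\|\epsilon_t\|^2/T)^k=O(1/T)$ for all $k\ge1$. Rosenthal's inequality shows that $T^{-1}\sum_t\|\epsilon_t\|^2$ is $O(1)$ in every $L^p$, also after the stated replacements. Terms involving $\E_T\epsilon_t=O(T^{-3/2})$ therefore contribute $O(T^{-1/2})$ in $L^p$. Burkholder's inequality gives the bound for linear forms.

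Let $\epsilon_t^*$ be an independent copy of $\mathring\epsilon_t$. Decoupling \citep[Theorem~3.1.1]{dlPG}, symmetrization, and Khintchine's inequality give
\[
\Big\|\sum_{s\ne t}w_{st}(\mathring\epsilon_s\mathring\epsilon_t')\Big\|_p\le C_p\Big\|\Big(\sum_{s\ne t}\|w_{st}\|^2\|\mathring\epsilon_s\|^2\|\epsilon_t^*\|^2\Big)^{1/2}\Big\|_p=O(T).
\]
In case~(ii) with $p=4$, Minkowski's inequality improves this to $O(T^{(1+b)/2})$. Hence $\E_T\|Z^\circ-\bar Z\|^4=O(T^{2b-2})$.

The diagonal of $Z$ is a sum of independent terms with mean $\bar Z+O(1/T)$ and variance $O(1/T)$. It is bounded by $CT^{-1}\sum_t\|\epsilon_t\|^2$, and its fourth central moment is $O(T^{-2}+T^{-3}\E_T\|\epsilon_1\|^8)=o(1/T)$.
\end{proof}

\subsection{Nondegeneracy}

Call a functional of $\mathbb W$ \emph{smooth} if all its Malliavin--Sobolev norms are finite. We use two facts from \citet[Lemma~2.3.1 and Propositions~2.1.4--2.1.5]{Nualart}.

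\begin{enumerate}
\item[(a)] If a random matrix $\Sigma\ge0$ has all moments and $\sup_{|v|=1}\PP(v'\Sigma v\le x)=O(x^N)$ for every $N$, then $1/\det\Sigma$ has all moments.
\item[(b)] Let $F$ be a smooth random vector whose Malliavin matrix has an inverse determinant with all moments. Then $F$ has a Schwartz density. For smooth $G$ and any multi-index $a$, we have $\E[\partial^af(F)G]=\E[f(F)H_a(G)]$ for $f\in C_b^\infty$. The map $H_a$ is linear, and each $L^p$ norm of $H_a(G)$ is at most a constant times a Sobolev norm of $G$. The constant depends only on those moments and on Sobolev norms of $F$.
\end{enumerate}

For $\theta=(\Theta_1,\Theta_2)\in\mathbb S$, put $y_\theta(w)=\Theta_1\cM w+\Theta_2\cB w$. Then
\begin{equation}\label{quad}
\langle\theta,\cQ(w+p)\rangle=\langle\theta,\cQ(w)\rangle+2\langle y_\theta(w),p\rangle+\langle\theta,\cQ(p)\rangle .
\end{equation}

\begin{lemma}\label{lnd}
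(i) $\|y_\theta(\omega_T)\|^{-1}\prec1$ uniformly in $|\theta|=1$, and $B_T^{-1}\prec1$.
(ii) $1/\det B$ has all moments. Fact~(b) applies to $\cQ(W+p)$, uniformly over nonrandom paths $p$ with $\|p\|_\infty=O(1)$.
\end{lemma}

\begin{proof}
Fix $N$ and nonzero smooth functions $\varphi_1,\dots,\varphi_N$ with disjoint compact supports in $(0,1)$. For $|\theta|=1$, choose a unit vector $v$ with $|\Theta_1v|^2+|\Theta_2v|^2\ge1/d$. The derivative $\varphi_i^{(j)}$ is orthogonal to polynomials of degree less than $j$, and $\cJ'=-\cJ$ on functions with integral zero. Hence
\[
\langle\varphi_i^{(2r+q+2)}v,\ \cJ'y_\theta(w)\rangle=-\int\big(\varphi_i^{(2r+q)}\Theta_1v+(-1)^r\varphi_i^{(q)}\Theta_2v\big)'\,dw .
\]
A nonzero function with compact support cannot solve a nontrivial homogeneous linear differential equation with constant coefficients. So $\varphi_i^{(2r+q)}$ and $\varphi_i^{(q)}$ are linearly independent.

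For $w=\omega_T$ or $w=W$, the $N$ displayed variables are therefore independent, with variances bounded below uniformly in $\theta$ for large $T$. Adding $p$ changes only their means. Applying the classical Berry--Esseen theorem to each of them gives
\[
\PP_T(\|\cJ'y_\theta(\omega_T)\|\le x)\le C_N(x+T^{-1/2})^N,\qquad
\PP(\|\cJ'y_\theta(W+p)\|\le x)\le C_Nx^N .
\]
This proves the first claim, since $\|\cJ\|\le1$. Next, $v'B_Tv\ge\|y_{(0,vv')}(\omega_T)\|^2$ and $B_T\prec1$. A union bound over a $T^{-1}$-net of the unit sphere gives $B_T^{-1}\prec1$. Fact~(a) applies in the same way to $B$. It also applies to the Malliavin matrix of $\cQ(W+p)$, whose quadratic form is $4\|\cJ'y_\theta(W+p)\|^2$.
\end{proof}

In particular, $B^{-1}$ is smooth. For smooth $\mathbb S$-valued $G$, fact~(b) provides $H[G]$ and $H_\cL$ with
\[
\E\langle\nabla f(Q),G\rangle=\E[f(Q)H[G]],\qquad \E[\cL(f\circ\cQ)(W)]=\E[f(Q)H_\cL].
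\]
Thus $H=H[R]+\pi_0H_\cL$ satisfies \eqref{Hdef}.

\subsection{Sample moments}

Let $\kappa=(\bar h_R/T)^{1/2}$, so that $\kappa^2\le\rho_T$. Define $C_R=\bar h_RT^{-1}[z,z]_\sA$, $C_P=\bar h_PT^{-1}[z,z]_\sP$, and
\[
Z_1=\rho_T^{-1}\{T^{-2}([x,x]_\sA,[x,x]_\sB)-Q_T\},\qquad
(Z_2,Z_3)=\kappa\rho_T^{-1/2}T^{-1}([x,z]_\sA,[x,z]_\sB).
\]
The \emph{in-sample version} of a statistic is obtained by setting $\xi_0$ and all $\epsilon_t$ with $t\le0$ to zero. Let $Z_T$ be the in-sample version of $(Z_1,Z_2,Z_3)$. For a self-adjoint operator $\Psi$ on $\HH_\St$, define the function
\[
g_\Psi\big((A,B),(Z_1,Z_2,Z_3)\big)=Z_1-\big((Z_2-AB^{-1}Z_3)\Psi(Z_2-AB^{-1}Z_3)',\ 0\big).
\]

\begin{lemma}\label{lm}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold.
\begin{enumerate}
\item[(i)] The in-sample versions of $Z_1$, $C_R$, $C_P$, $[z,z]_\sB$, $T\bar h_P^{-1}(T^{-2}[x,x]_\sP-A_T)$, and $T^{-1}[x,z]_{\mathsf G}$ for $\mathsf G\in\{\sA,\sB,\sP\}$ are regular forms. If $|\xi_0|+\Xi_T\le T^{1/3}$, they differ from the full versions by at most $T^{-1/6}U_T$, where $U_T\prec1$ is a function of $\epsilon_1,\dots,\epsilon_T$.
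\item[(ii)] For $\delta>0$ and $m\in\{R,P\}$, the in-sample versions satisfy $\PP_T(\|C_m-\Lambda_\St\|>\delta)=o(1/T)$.
\item[(iii)] $Z_T^G$ converges in $L^2$ to a limit $Z_\infty$. Under Assumptions~\ref{a3} and~\ref{a4}, $g_\Upsilon(Q,Z_\infty)=R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $I-\sM$ and $\sJ$ are $O(1/T)$. Hence $\sA,\sB,\sP$ have bounded absolute row sums, and $\sA-\sK_R$, $\sP-\sK_P$, and $\sB$ have entries $O(1/T)$. Let $\iota_t\in\mathbb R^T$ be the indicator of $\{s\ge t\}$, with $\iota_0=\iota_1$.

Suppose first that the bandwidths are zero. Identify vectors with step functions on the cells $I_t$, so that $\iota_t=\chi_{\bar t-1/(2T)}$ for $t\ge1$. If $\mathcal P$ averages over cells, then $\sJ=\mathcal P(\cJ+\frac1{2T})\mathcal P$ and $\sM=\mathcal P\cM\mathcal P+O(T^{-2})$. The commutators of $\mathcal P$ with $\cJ$ and $\cM$ are $O(1/T)$. Interior factors $\mathcal P$ can therefore be deleted from a product at cost $O(T^{-2})$, which gives
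\begin{equation}\label{disc}
\begin{aligned}
T^{-1}\iota_s'\sA\iota_t&=\langle\iota_s,\cM\iota_t\rangle+O(T^{-2}),\\
T^{-1}\iota_s'\sB\iota_t&=\langle\iota_s,\cB\iota_t\rangle+\frac r{2T}(\cJ^r\cM\iota_s)(1)\,(\cJ^r\cM\iota_t)(1)+O(T^{-2}).
\end{aligned}
\end{equation}

For a positive bandwidth and vectors $y,y^*$ extended by zero,
\begin{equation}\label{kern}
y'(\sK_m-I)y^*=-\frac1{2\bar h_m}\sum_jk_m(j/h_m)\sum_{i\in\mathbb Z}(y_{i+j}-y_i)(y^*_{i+j}-y^*_i).
\end{equation}
The vectors $\sM\iota_t$ and $\sJ^r\sM\iota_t$ have increments $O(1/T)$, apart from at most three bounded jumps. The first can jump at $t$ and at the two ends. The second can jump only at the right end. If $q\ge r$ it does not jump there, because the last row of $\sJ^r$ is a polynomial of degree $r-1$. So the inner sum in \eqref{kern} is $O(|j|)$, and it is $O(j^2/T)$ when there are no jumps. As $h_L^2=o(T)$, we get, uniformly in $0\le s,t\le T$,
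\begin{equation}\label{kb}
T^{-1}(\iota_s'\sA\iota_t,\ \iota_s'\sB\iota_t)=\big(\langle\chi_{\bar s},\cM\chi_{\bar t}\rangle,\langle\chi_{\bar s},\cB\chi_{\bar t}\rangle\big)+O(\rho_T).
\end{equation}
The estimate for $\sA$ also holds for $\sP$, with error $O(\bar h_P/T)$.

(i) By these estimates, each statistic is a finite sum of terms $T^{-1}\sum_{s,t}c_{st}y_s{y_t^*}'$ with $c_{st}=O(1)$ and $y,y^*\in\{\xi,e,z\}$. Regularity follows from $\sum_j\|\tilde\Phi_j\|=O(1)$. The norms of the presample parts of the $y_t$ sum to $O(T^{1/3})$. Restoring them changes such a term by $O(T^{-1/3})$, plus $O(T^{-2/3})$ times a maximum of $O(T)$ in-sample linear forms. That maximum is $\prec T^{1/2}$ by Lemma~\ref{lq}.

(ii) For $C_m$ we have $\sum\|w_{st}\|^2\le C\sum\|w_{st}\|=O(T\bar h_m)$. Since $\sum_j|j|\,\|\E z_tz_{t-j}'\|=O(1)$, the bias $\bar C_m-\Lambda_\St$ is $O(1/T)$ if $h_m=0$, and $O(1/h_m+h_m/T)$ otherwise. Apply Lemma~\ref{lq}(ii).

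(iii) By the It\^o isometry and dominated convergence, it suffices to find the limits of the coefficients as $(\bar s,\bar t)\to(u,v)\in(0,1)^2$, both for $u\ne v$ and for $s=t$.

In $[x,z]_\sA$, the random walk part of $x$ gives $\xi_s\epsilon_t'$ the coefficient $\sum_j(\sA\iota_s)_{t+j}(P_\St\tilde\Phi_j)'$. For $u\ne v$ this tends to $(\cM\chi_u)(v)(P_\St\tilde\Phi(1))'$, while the coefficients from $[e,z]_\sA$ tend to zero. On the diagonal, the part due to $\sK_R$ contributes $\lim T^{-1}\E[x,z]_{\sK_R}=\Sigma_{xz}$. The part due to $\sA-\sK_R$ has a continuous limiting kernel, and its diagonal is the trace term that turns a double Wiener--It\^o integral into the pathwise integral. The same is true for $\sB$. So the limit of $(Z_2^G,Z_3^G)$ is
\[
\pi_R^{1/2}\Big(\int W_1\,dU_\St'+\Sigma_{xz},\ \int(\cB W)\,dU_\St'\Big).
\]

If $\pi_0=1$, the same computation with $e$ in place of $z$ gives the terms of $R_0$ involving $\tilde\Phi(1)$ and $e_t$. The other terms come from \eqref{disc} and the limit
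\[
T\{\langle\iota_s,\mathcal G\iota_t\rangle-\langle\chi_{\bar s},\mathcal G\chi_{\bar t}\rangle\}\to\tfrac12\{(\mathcal G\chi_u)(v)+(\mathcal G\chi_v)(u)\},\qquad \mathcal G\in\{\cM,\cB\},
\]
where $\chi_u(u)$ is read as $1/2$ when $s=t$.

If $\pi_0=0$, only \eqref{kern} contributes to the limit of $Z_1^G$. Its inner sum is $|j|$ times the sum of products of common jumps, plus $O(j^2/T)$. Moreover, $(2T\rho_T\bar h_m)^{-1}\sum_j|j|k_m(j/h_m)\to\gamma_m$ whenever there are jumps. The jumps at the ends give the boundary terms of $R_0$, and the unit jump common to $s=t$ gives $I$.
\end{proof}

\section{Proofs of theorems}

We first bracket $\tmu$ between eigenvalues of small perturbations of $Q_T$. We then show that the characteristic functions of these perturbations are negligible over a wide range of high frequencies, so that it suffices to expand smooth expectations.

Fix $\eta=1/40$ and a smooth function $\zeta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. We use one of two choices:
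\begin{enumerate}
\item[(I)] $\delta=1$, $\Upsilon^+=0$, and $\Upsilon^-=2C_0I$;
\item[(II)] under Assumption~\ref{a4}, any $\delta>0$ and $\Upsilon^\pm=\Upsilon\mp\delta I$.
\end{enumerate}
Define the functions $g^\pm=g_{\Upsilon^\pm}\pm\delta(I,-I)$ and $g_T^\pm=\zeta(T^\eta\det B)g^\pm$, where $B$ is the argument of $g^\pm$. With $\mathcal N$ an independent standard normal element of $\mathbb S$, put
\[
Y_T^\pm=Q_T+\rho_Tg_T^\pm(Q_T,Z_T),\qquad \widetilde Y_T^\pm=Y_T^\pm+\rho_TT^{-1/8}\mathcal N .
\]
Assumptions~\ref{a1}--\ref{a3} are in force in the next three lemmas.

\begin{lemma}\label{lb}
Let $0<\beta<1/4$. There is an event $\Omega_T$, determined by $\epsilon_1,\dots,\epsilon_T,\mathcal N$, with $\PP(\Omega_T^c)=o(1/T)$, such that on $\Omega_T\cap\{|\xi_0|+\Xi_T\le T^{1/3}\}$,
\[
\lambda(\widetilde Y_T^-)\le\tmu\le\lambda(\widetilde Y_T^+),\qquad\text{and}\qquad\tmu_{d+1}\ge T^{1-\beta}/\bar h_R\ \text{ if }K>d .
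\]
\end{lemma}

\begin{proof}
Take small $a,\delta_1>0$. Let $\Omega_T$ require that $U_T$, $\mathcal N$, and the in-sample versions of $\omega_T$, $B_T^{-1}$, and the statistics in Lemma~\ref{lm}(i) have norm at most $T^a$. Let it also require that the in-sample $C_R$ and $C_P$ lie within $\delta_1$ of $\Lambda_\St$. Lemmas~\ref{lq}--\ref{lm} give $\PP(\Omega_T^c)=o(1/T)$. The rest of the proof is deterministic, for large $T$, and $\prec$ now hides a factor $T^{Ca}$. Restoring $\xi_0$ changes $Q_T$ by $O_\prec(T^{-1/6})$. Hence $B_T^{-1}\prec1$ and the cutoff $\zeta$ equals one.

\emph{The projection.} Write $G=\bar h_PT^{-1}[X,X]_\sP$ in blocks for $\HH_\NN\oplus\HH_\St$. By Lemma~\ref{lm} and $A_T\ge B_T$,
\[
0<G_{\NN\NN}\prec T\bar h_P,\qquad G_{\NN\NN}^{-1}\prec(T\bar h_P)^{-1},\qquad G_{\St\NN}\prec\bar h_P,\qquad\|G_{\St\St}-\Lambda_\St\|\le2\delta_1 .
\]
Let $f$ be one of the $d$ leading unit eigenvectors. Its eigenvalue $\tau$ is at least $\|G_{\NN\NN}^{-1}\|^{-1}$, and $(\tau-G_{\St\St})P_\St f=G_{\St\NN}P_\NN f$. Thus $P_\St f\prec1/T$. These eigenvectors therefore span $(I+\Gamma)\HH_\NN$ for an operator $\Gamma:\HH_\NN\to\HH_\St$ with $\Gamma\prec1/T$.

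The map $U=(I-\Gamma')(I+\Gamma\Gamma')^{-1/2}$ is an isometry from $\HH_\St$ onto the orthogonal complement of that span, and $U'GU=G_{\St\St}+O_\prec(\bar h_P/T)$. The other retained eigenvectors span $UE_0$, where $E_0$ is a leading $(K-d)$-dimensional eigenspace of $U'GU$. Consequently,
\[
\ran\widehat P_K=(I+\Gamma)\HH_\NN+\widehat E,\qquad\widehat E=(I+\Gamma\Gamma')^{1/2}E_0\subseteq\HH_\St .
\]
By Weyl's inequality, the compression of $\Lambda_\St$ to $\widehat E$ is at least $\tau_{K-d}-7\delta_1$. Under Assumption~\ref{a4}, continuity of the spectral projection at an eigengap shows that the projection on $\widehat E$ is within $C\delta_1$ of $\sum_{j\le K-d}\phi_j\phi_j'$.

\emph{The eigenvalue problem.} Parametrize $\ran\widehat P_K$ by $T^{-1}(I+\Gamma)\Lambda^{-1/2}y+\kappa v$ with $y\in\mathbb R^d$ and $v\in\widehat E$. The two operators become
\[
\begin{pmatrix}\hat A&\kappa\hat a\\\kappa\hat a'&C_R\end{pmatrix},\qquad
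\begin{pmatrix}\hat B&\kappa\hat b\\\kappa\hat b'&\kappa^2[z,z]_\sB\end{pmatrix},
\]
compressed to $\mathbb R^d\oplus\widehat E$, where
\begin{align*}
(\hat A,\hat B)&=T^{-2}([x,x]_\sA,[x,x]_\sB)+O_\prec(T^{-2})=Q_T+O_\prec(\rho_T),\\
(\hat a,\hat b)&=T^{-1}([x,z]_\sA,[x,z]_\sB)+O_\prec(T^{-1})=O_\prec(1).
\end{align*}
Replace $y$ by $y-\kappa\hat B^{-1}\hat bv$ and put $\hat V=\hat a-\hat A\hat B^{-1}\hat b$. The first operator minus $x$ times the second becomes
\[
\begin{pmatrix}\hat A-x\hat B&\kappa\hat V\\\kappa\hat V'&C_R+O_\prec(\kappa^2(1+x))\end{pmatrix}.
\]
For $0\le x\le\kappa^{-2}T^{-\beta}$, the lower right block is within $3\delta_1$ of the compression of $\Lambda_\St$, so it is positive definite. Let $\Upsilon_x$ be its inverse on $\widehat E$, extended by zero. If $\delta_1$ is small enough, then $\Upsilon^+\le\Upsilon_x\le\Upsilon^-$ under either choice (I) or (II).

The Schur complement is $\hat A-\kappa^2\hat V\Upsilon_x\hat V'-x\hat B$, and it is positive definite at $x=0$. By the law of inertia, its number of negative eigenvalues equals $\#\{j:\tmu_j<x\}$. This number is at most $d$, which gives the bound on $\tmu_{d+1}$.

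It also follows that $\tmu$ is bracketed by the eigenvalues of the pairs $(\hat A-\kappa^2\hat V\Upsilon^\mp\hat V',\hat B)$, since these eigenvalues are $\prec1$ and so lie in the permitted range of $x$. By Lemma~\ref{lm}(i), the pairs equal
\[
Q_T+\rho_Tg_{\Upsilon^\mp}(Q_T,Z_T)+O_\prec(\rho_TT^{-1/6}).
\]
The shifts $\mp\delta\rho_T(I,-I)$ dominate both this remainder and the noise. Monotonicity of $\lambda$ completes the proof.
\end{proof}

In the next two lemmas we omit the superscript $\pm$.

\begin{lemma}\label{lcf}
For every $N$, $\E_Te^{i\langle\theta,Y_T\rangle}=O(T^{-N})$ uniformly in $T^\eta\le|\theta|\le T^{1/4}/\rho_T$.
\end{lemma}

\begin{proof}
\emph{Exchanging innovations.} Put $c=\eta/4$. Choose an integer $n$ and an odd integer $\ell$ with
\[
(n,\ell)\asymp\begin{cases}(T^{1+4c}|\theta|^{-2},\ T^{1-c})&\text{if }|\theta|\le T^{1/2},\\(T^{4c},\ T^{3/2-c}|\theta|^{-1})&\text{if }|\theta|>T^{1/2}.\end{cases}
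\]
With $\varsigma=(n/T)^{1/2}$, in both cases
\begin{equation}\label{par}
n\gtrsim T^{4c},\quad\ell\lesssim T^{1-c},\quad\varsigma\lesssim T^{-2c},\quad|\theta|\varsigma\ell/T\asymp T^c,\quad|\theta|\rho_T\varsigma\lesssim T^{-c}.
\end{equation}
Let $t_j=2j\lfloor(T-\ell)/(2n)\rfloor$ for $1\le j\le n$. The pairs $\{t_j,t_j+\ell\}$ are disjoint by parity. Call a pair eligible if both of its innovations have norm at most $L$. Put $D_j=\xi_{t_j+\ell}-\xi_{t_j}$ for eligible pairs and $D_j=0$ otherwise. The $D_j$ are iid, bounded, and symmetric, and $\E_TD_jD_j'\ge I$ if the constant $L$ is large enough.

Let $\sigma_j\in\{0,1\}$ be independent fair bits, and exchange the innovations in each eligible pair with $\sigma_j=1$. This preserves the law of the sample. It adds $p_\sigma=T^{-1/2}\sum_j\sigma_jD_j1_{F_j}$ to $\omega_T$, where $F_j=[\bar t_j,\bar t_j+\ell/T)$. Khintchine's inequality at each point gives $\|p_\sigma\|^2\prec\varsigma^2\ell/T$. Hence $Q_T(\sigma)-Q_T\prec\varsigma$.

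A single exchange changes $Z_T$ by $O(T^{-1/2})$ in $L^p$. This follows from Lemma~\ref{lq}(i) after conditioning on the pair. Let $\E_\sigma$ average over the bits. Burkholder's inequality for the Doob martingale in the bits gives $\|Z_T(\sigma)-\E_\sigma Z_T(\sigma)\|_p=O(\varsigma)$. The variable $Z_T-\E_\sigma Z_T(\sigma)$ has the same law, so $Z_T(\sigma)-Z_T\prec\varsigma$.

By Lemma~\ref{lnd}, w.o.p.\ the cutoff equals one along the segment joining the two arguments of $g_T$. Each derivative of $g$ is $\prec1$ on that segment. Now \eqref{quad} and \eqref{par} give
\[
\langle\theta,Y_T(\sigma)\rangle=\langle\theta,Y_T\rangle+\sum_j\sigma_j\vartheta_j+\mathcal R(\sigma),\qquad
\vartheta_j=2T^{-1/2}\int_{F_j}D_j'y_\theta(\omega_T),
\]
where $\mathcal R(\sigma)\prec|\theta|\varsigma^2\ell/T+|\theta|\rho_T\varsigma\lesssim T^{-c}$. Also $\max_j|\vartheta_j|\prec|\theta|\ell T^{-3/2}\lesssim T^{-c}$.

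\emph{The weights are large in aggregate.} We claim that $\sum_j\vartheta_j^2\ge T^c$ w.o.p. Put $y=y_\theta(\omega_T)/|\theta|$ and divide $[0,1]$ into $\lceil T^{c/2}\rceil$ equal intervals. The oscillations of $\omega_T$ on these intervals are independent. By the inequalities of Doob and Rosenthal, their moments of each order $p\ge2$ are $O(T^{-c/2})$. So the sum of their squares is $\prec1$. The same holds for $y$, because $y-\Theta_1\omega_T/|\theta|$ has Lipschitz constant $\prec1$. Thus, w.o.p., $y$ oscillates by more than $T^{-c/10}$ on at most $T^{3c/10}$ intervals.

On the other hand, $\|y\|^{-1}\prec1$ and $\|y\|_\infty\prec1$. So w.o.p.\ the set $\{|y|\ge T^{-c/20}\}$ has measure at least $T^{-c/10}/2$, and it meets at least $T^{2c/5}/2$ intervals. On some interval, therefore, $y$ stays within $T^{-c/10}$ of a vector $y_0$ with $|y_0|\ge T^{-c/20}$.

Each interval contains $\asymp nT^{-c/2}$ of the $F_j$. By Hoeffding's inequality, w.o.p.\ the average of the corresponding $D_jD_j'$ is at least $I/2$ in every interval. Hence
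\[
\sum_j\vartheta_j^2\gtrsim|\theta|^2\ell^2T^{-3}\,nT^{-c/2}\,|y_0|^2\gtrsim T^{7c/5},
\]
which proves the claim.

\emph{Averaging over the bits.} Both $Q_T(\sigma)$ and $Z_T(\sigma)$ are quadratic polynomials in $\sigma$. Expand $g$ about $(Q_T,Z_T)$, and then expand the exponential, each to a sufficiently high fixed order. This gives a polynomial $\Pi(\sigma)$ of degree at most $C_N$ with $|e^{i\mathcal R(\sigma)}-\Pi(\sigma)|\le T^{-N}$ w.o.p. Set $\Pi=0$ if $\det B_T<T^{-\eta}$. By the truncation, the absolute values of the coefficients of $\Pi$ then always sum to at most $T^{C_N}$. Replacing $e^{i\mathcal R}$ by $\Pi$ thus costs $O(T^{-N})$ in expectation.

For a monomial with index set $J$, w.o.p.,
\[
\Big|\E_\sigma\, e^{i\sum_j\sigma_j\vartheta_j}\prod_{j\in J}\sigma_j\Big|\le\prod_{j\notin J}|\cos(\vartheta_j/2)|\le\exp\{-(T^c-C_N)/8\}.
\]
Summing over the monomials proves the lemma.
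\end{proof}

\begin{lemma}\label{ls}
Let $f\in C_b^\infty(\mathbb S)$, and let $\|f\|_*$ be its $C^{10}$ norm. With error terms uniform in $f$,
\begin{align}
\E_Tf(Q_T)&=\E f(Q)+T^{-1}\E[f(Q)H_\cL]+o(T^{-1})\|f\|_\infty+O(T^{-3/2})\|f\|_*,\label{sa}\\
\E_T\langle\nabla f(Q_T),g_T(Q_T,Z_T)\rangle&=\E\langle\nabla f(Q),g(Q,Z_T^G)\rangle+O(T^{5\eta-1/2})\|f\|_* .\label{sb}
\end{align}
\end{lemma}

\begin{proof}
We suppress the factor $\|f\|_*$ in $O(\cdot)$ terms involving $f$. Put $F=f\circ\cQ$, $\omega^{(t)}=T^{-1/2}\xi_t\chi_{\bar t}$, and $W^{(t)}=\int_{I_t}\chi_u\,dW(u)$, with $W$ independent of the sample. Then $W=\sum_tW^{(t)}$. A \emph{hybrid} is a sum over $1\le t\le T$ of either $\omega^{(t)}$ or $W^{(t)}$, with at most two indices omitted. Its supremum norm is $O(1)$ in every $L^p$.

\emph{Preliminary replacements.} Let $G$ be obtained from $F$ by at most six derivatives $\partial_{u,y}$ with $|y|\le1$, and by a bounded nonrandom shift of the path. Derivatives $\partial_{u,y}$ depend on their time arguments only through polynomials in
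\begin{equation}\label{fac}
\int_u^1\cM w,\qquad\int_u^1\cB w,\qquad\langle\chi_u,\cM\chi_v\rangle,\qquad\langle\chi_u,\cB\chi_v\rangle .
\end{equation}
These are Lipschitz in $u$ and $v$, with constant $C(1+\|w\|_\infty)$.

Let $\varpi$ be a hybrid omitting $t$. The second-order Taylor terms of $G$ at $\varpi$, averaged over $\omega^{(t)}$ and over $W^{(t)}$, are respectively $\frac1{2T}\sum_i\partial^2_{\bar t,v_i}G(\varpi)$, up to truncation, and $\frac12\int_{I_t}\sum_i\partial^2_{u,v_i}G(\varpi)\,du$. Here $\{v_i\}$ is an orthonormal basis of $\mathbb R^d$. Their expectations differ by $O(T^{-2})$. Taylor's formula with a fourth-order remainder gives
\begin{equation}\label{one}
\E_T[G(\varpi+\omega^{(t)})-G(\varpi+W^{(t)})]=T^{-3/2}\E_T\cS_{\bar t}G(\varpi)+O(T^{-2}).
\end{equation}
Summing these steps and restoring omitted terms shows that, for every hybrid,
\begin{equation}\label{crude}
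\E_TG(\varpi)=\E G(W)+O(T^{-1/2}),\qquad|\E G(W)|\le C\|f\|_\infty .
\end{equation}
The second bound is from Lemma~\ref{lnd}(ii).

Let $\varpi_t=\sum_{1\le s<t}\omega^{(s)}+\sum_{s>t}W^{(s)}$. If $G$ is an unshifted derivative of order one or three, then it is odd, and $\E G(W-W^{(t)})=0$. Apply \eqref{one} for each $s<t$, and then apply \eqref{crude} to $\cS_{\bar s}G$. This yields
\begin{equation}\label{odd}
\E_TG(\varpi_t)=T^{-1/2}\int_0^{(t-1)/T}\E\cS_vG(W)\,dv+O(T^{-1}),\qquad1\le t\le T+1,
\end{equation}
with the convention $W^{(T+1)}=0$.

\emph{Proof of \eqref{sa}.} Write
\[
\E_TF(\varpi_{T+1})-\E F(W)=\sum_{t=1}^T\E_T[F(\varpi_t+\omega^{(t)})-F(\varpi_t+W^{(t)})],
\]
and expand each term to fourth order with integral remainder. Given $\xi_t$, the shift $\omega^{(t)}$ is bounded, so \eqref{crude} applies to the fifth derivative in the remainder. Since $\E_T|\xi_t|^5=o(T^{1/2})$, this remainder is $o(T^{-2})(\|f\|_\infty+T^{-1/2}\|f\|_*)$. Replacing the truncated moments of $\xi_t$ by the original ones costs the same amount. The Gaussian remainder is $O(T^{-5/2})$, and the first-order terms now vanish.

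The path $\varpi_t$ is constant on $I_t$. So for $w=\varpi_t$ and $v=u$, the quantities in \eqref{fac} have Lipschitz derivatives on $I_t$. By the midpoint rule, the second-order terms differ by $O(T^{-3})$ for each $t$.

By \eqref{odd}, the third-order terms sum to
\[
T^{-1}\int_0^1\!\int_0^u\E\cS_v\cS_uF(W)\,dv\,du+O(T^{-3/2})=\frac1{2T}\E\cS^2F(W)+O(T^{-3/2}).
\]
In the fourth-order terms we may replace $W^{(t)}$ by $\chi_{\bar t}\int_{I_t}dW$. The difference has $L^2[0,1]$ norm $O(1/T)$ in every moment, so the cost is $O(T^{-5/2})$ for each $t$. By \eqref{crude}, these terms sum to $T^{-1}$ times the kurtosis term of $\E\cL F(W)$, up to $O(T^{-3/2})$.

Finally, expand $F(\omega_T)=F(\varpi_{T+1}+T^{-1/2}\xi_0\chi_0)$ to second order in $\xi_0$. Use \eqref{odd} for the linear term and \eqref{crude} for the quadratic term. This produces the last two terms of $\cL$, with error $O(T^{-3/2})$.

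\emph{Proof of \eqref{sb}.} The function $g$ is a polynomial divided by $(\det B)^2$. So $\phi=\langle\nabla f,g_T\rangle$ and its first three derivatives are bounded by $T^{5\eta}\|f\|_*$ times a fixed polynomial in the norm of the argument. The in-sample version of $(Q_T,Z_T)$ is a regular form $Z$, and $\|(Q_T,Z_T)-Z^\circ\|_2=O(T^{-1/2})$. We may therefore replace $(Q_T,Z_T)$ by $Z^\circ$.

Next replace the $\mathring\epsilon_t$ by Gaussian variables one at a time. At step $t$ the argument is $Z^{(t)}+T^{-1/2}L_ty$, where $y$ is the $t$th innovation and $(Z^{(t)},L_t)$ is independent of it. By Lemma~\ref{lq}, $\|Z^{(t)}\|_p=O(1)$ and $\|L_ty\|_p=O(\|y\|)$ for fixed $y$. The two versions of $y$ have mean zero, and their variances differ by $O(1/T)$ in trace norm. A third-order Taylor expansion therefore costs $O(T^{5\eta-3/2})$ per step.

We arrive at $\E\phi(Q_T^G,Z_T^G)$. The kernels in \eqref{fac} are Lipschitz, so $Q_T^G-Q$ is $O(T^{-1/2})$ in $L^2$, and we may replace $Q_T^G$ by $Q$. Removing the cutoff costs $O(T^{-N})$, by Lemma~\ref{lnd}(ii).
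\end{proof}

\subsection{Proof of Theorems~\ref{t1} and~\ref{t2}}

Let $\varkappa$ be an even Schwartz function on $\mathbb S$ whose Fourier transform equals one on the unit ball. Put $\varkappa_T(x)=T^{\eta\dim\mathbb S}\varkappa(T^\eta x)$, and let $p_T$ be the density of $\widetilde Y_T^\pm$ under $\PP_T$.

The Fourier transform of $p_T-p_T*\varkappa_T$ vanishes for $|\theta|\le T^\eta$. It is $O(T^{-N})$ for $|\theta|\le T^{1/4}/\rho_T$, by Lemma~\ref{lcf}. Beyond that, it is at most $C\exp(-\rho_T^2T^{-1/4}|\theta|^2/2)$. Fourier inversion gives $\sup|p_T-p_T*\varkappa_T|=O(T^{-N})$ for every $N$. All moments of $\widetilde Y_T^\pm$ are bounded, so both functions have absolute integral $O(T^{-N})$ outside the ball of radius $T$. Their $L^1$ distance is therefore $O(T^{-N})$. The same holds for the Schwartz density of $Q$ in place of $p_T$.

For a Borel set $\mathcal D\subseteq\mathbb S$, put $f=1_{\mathcal D}*\varkappa_T$. Then $\|f\|_\infty=O(1)$, the $k$th derivatives of $f$ are $O(T^{k\eta})$, and
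\[
\PP_T(\widetilde Y_T^\pm\in\mathcal D)=\E_Tf(\widetilde Y_T^\pm)+O(T^{-N}),\qquad\PP(Q\in\mathcal D)=\E f(Q)+O(T^{-N}).
\]
Taylor's formula gives
\[
\E_Tf(\widetilde Y_T^\pm)=\E_Tf(Q_T)+\rho_T\E_T\langle\nabla f(Q_T),g_T^\pm(Q_T,Z_T)\rangle+O(\rho_TT^{\eta-1/8}+\rho_T^2T^{6\eta}).
\]
Now use Lemma~\ref{ls}, together with $15\eta<1/2$ and $T^{-1}\le\rho_T\lesssim T^{-1/2}$. Uniformly in $\mathcal D$,
\begin{equation}\label{final}
\PP(\widetilde Y_T^\pm\in\mathcal D)=\PP(Q\in\mathcal D)+\rho_T\E[f(Q)H_T^\pm]+o(\rho_T),
\end{equation}
where $H_T^\pm=H[g^\pm(Q,Z_T^G)]+(T\rho_T)^{-1}H_\cL$.

On Hilbert-valued Wiener chaos of order at most two, every Sobolev norm is bounded by a dimension-free multiple of the $L^2$ norm. Hence $\E|H_T^\pm|=O(1)$. Take choice~(I) and $\mathcal D=\lambda^{-1}(D)$ with $D\in\mathcal U$. Then \eqref{final} and Lemma~\ref{lb} prove Theorem~\ref{t1}.

Under choice~(II), Lemma~\ref{lm}(iii) gives
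\[
H_T^\pm\to H\pm\delta H[(I+\pi_RVV',-I)]\quad\text{in }L^1 .
\]
For any integrable $H^*$, the signed measure $\mathcal D\mapsto\E[H^*1_{\mathcal D}(Q)]$ has an integrable density. Since $\varkappa_T$ is an approximate identity, $\E[f(Q)H^*]\to\E[1_{\mathcal D}(Q)H^*]$ uniformly in $\mathcal D$. Thus
\begin{equation}\label{final2}
\PP(\widetilde Y_T^\pm\in\mathcal D)=\PP(Q\in\mathcal D)+\rho_T\{\E[H1_{\mathcal D}(Q)]+O(\delta)+o(1)\},
\end{equation}
where the constant in $O(\delta)$ does not depend on $\delta$. Apply Lemma~\ref{lb}, let $T\to\infty$, and then let $\delta\to0$. This proves Theorem~\ref{t2}.\qed

\subsection{Proof of Theorem~\ref{t3}}

Let $G=(G_1,G_2)$ be smooth with $G_1\ge0\ge G_2$. The indicator of $\{\cF\circ\lambda>x\}$ is nondecreasing in the direction $G$, and so are its convolutions with smooth probability densities. Passing to the limit gives
\begin{equation}\label{sign}
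\E\big[H[G]1_{\{\cF(\lambda(Q))>x\}}\big]\ge0 .
\end{equation}
For the trace test, the integral of the left side over $x>0$ is
\[
\E\big[H[G]\tr(B^{-1}A)\big]=\E\tr\big(B^{-1}G_1-B^{-1}AB^{-1}G_2\big).
\]
Integration by parts extends to this unbounded function by smooth truncation, because $Q$ and $1/\det B$ have all moments. The right side is positive unless $G=0$ almost surely.

Increasing $K$ subtracts terms $\pi_R\tau_j^{-1}(V\phi_j\phi_j'V',0)$ from $R$. If $\pi_L=0$, then $\pi_0=0$, and $-R$ is nonzero and has the form of $G$. If $\pi_R=0$, then $\pi_0=0$ and $q<r$. In that case $W_{d_L}(1)\ne0$ almost surely, so $R$ is nonzero and has the form of $G$. With \eqref{sign}, these observations prove (i) and (ii).

For (iii) we may assume $\pi_R>0$. Given $W$, the vector $V\phi_j$ is centered Gaussian with total variance $\tau_j\int|W_1-AB^{-1}\cB W|^2$. This is positive, since $\cB W$ is differentiable and $W_1$ is not. Hence $\E[H\tr(B^{-1}A)]$ is strictly decreasing in $K$, and it vanishes for at most one $K$.\qed

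\subsection{Proof of Theorem~\ref{t4}}

Let $U$ be uniform on $[0,1]$ and independent of $W$. Let $F_{\Sigma,y}$ be the distribution function of $\lambda_d(\cQ(\Sigma^{1/2}W+y\chi_U))$. It is continuous by Lemma~\ref{lnd}(ii).

We first show that $F_{I,y}\ne F_{I,0}$ for some $y$. Otherwise these laws would all have the same finite mean. Let $y\to\infty$ along a unit vector $v$, and use $\lambda_d(A,B)\ge v'Av/v'Bv$. Fatou's lemma would make $\langle\chi_U,\cM\chi_U\rangle/\langle\chi_U,\cB\chi_U\rangle$ integrable. But as $U\to1$, the numerator is asymptotic to $1-U$ and the denominator is $O((1-U)^2)$, a contradiction. Hence there are $y$, $x$, and $\Delta>0$ with $|F_{\Sigma,y}(x)-F_{I,0}(x)|\ge2\Delta$ for all $\Sigma$ near $I$.

Take an innovation law proportional to
\[
N(0,I)+\sum_{k\ge1}T_k^{-2}(\log T_k)\,\mathrm{Unif}\{\pm T_k^{1/2}y\},\qquad T_{k+1}\ge T_k^2 .
\]
It has all moments of order less than four. If $T_1$ is large, the total mass is at most two, and every normalized partial mixture has variance near $I$. Let $\Sigma_k$ be the variance of the mixture of the components preceding the $k$th. We choose $T_k$ recursively. For $T=T_k$, consider three events.

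If no innovation comes from a component of index at least $k$, Theorem~\ref{t1} bounds the conditional error at $x$ by $C_k/T_k$. Here $C_k$ depends only on $T_1,\dots,T_{k-1}$.

With probability at least $(\log T_k)/(4T_k)$, exactly one innovation comes from component $k$ and none from later components. By Donsker's theorem, the conditional distribution function of $\tmu_d$ then tends to $F_{\Sigma_k,y}$ as $T_k\to\infty$. So the conditional error at $x$ has absolute value at least $\Delta$ if $T_k$ is large.

The remaining event has probability $O(1/T_k)$. Thus $T_k$ times the absolute unconditional error is at least $(\Delta/4)\log T_k-C_k-O(1)$. This exceeds $k$ if $T_k$ is chosen large enough.\qed

\subsection{Proof of Theorem~\ref{t5}}

It suffices to show that, for every $\delta>0$,
\begin{equation}\label{conc}
\PP\big(|n(\hat p-\alpha)-\psi(\alpha)|>C\delta\big)=o(1/T),
\end{equation}
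with $C$ independent of $\delta$. Outside this event, $\hat\alpha$ lies between the nonrandom levels $\alpha-(\psi(\alpha)\pm C\delta)/T$. The theorem then follows from \eqref{size} and the continuity of $\psi$.

Since $q\ge1$, each block is a sample of length $n$ from the model, with $\xi_0=0$. Apply Lemma~\ref{lb} with choice~(II) to each block, using independent copies of $\mathcal N$. For block $i$, let $J_i^-$ and $J_i^+$ be the indicators of
\[
\Omega_n\cap\{\cF(\lambda(\widetilde Y_n^-))>c_\alpha\}\qquad\text{and}\qquad\Omega_n^c\cup\{\cF(\lambda(\widetilde Y_n^+))>c_\alpha\},
\]
and let $\Xi^{(i)}$ be its version of $\Xi_n$. Unless $\Xi^{(i)}>n^{1/3}$, the rejection indicator lies between $J_i^-$ and $J_i^+$.

For each sign, the $J_i^\pm$ are iid. By \eqref{final2} their mean is $\alpha+\{\psi(\alpha)+O(\delta)+o(1)\}/n$. By Hoeffding's inequality, their average deviates from this mean by more than $\delta/n$ with probability at most $2\exp(-\delta^2T/n^3)=o(1/T)$.

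It remains to show that the fraction of blocks with $\Xi^{(i)}>n^{1/3}$ exceeds $\delta/n$ with probability $o(1/T)$. Split the sum defining $\Xi^{(i)}$ according to whether $j>\ell$ or $j\le\ell$, where $\ell=\lceil T^{2/3}\rceil$. The first part has $L^4$ norm $O(n/\ell)$. The probability that it exceeds $n^{1/3}/2$ in some block is therefore
\[
O\big((T/n)(n/\ell)^4n^{-4/3}\big)=O\big((n/T)^{5/3}\big)=o(1/T).
\]
The second part exceeds $n^{1/3}/2$ with probability $O(n^{-4/3})=o(1/n)$ in each block. These events fall into $\lceil\ell/n\rceil+1$ classes, each consisting of $\asymp T^{1/3}$ independent events. By Chernoff's inequality, the fraction occurring in a given class exceeds $\delta/n$ with probability at most $\exp\{-\delta T^{1/3}/(Cn)\}$. Since $n\le T^\gamma$ with $\gamma<1/3$, a union bound proves \eqref{conc}.\qed

\end{document}
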